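\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{An Upper Bound Theorem for Polyhedra with two Variables per Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many vertices can a polyhedron given by $n$ inequalities in $d$ variables have? For arbitrary inequalities the answer is McMullen's Upper Bound Theorem. We ask the question for the family $LI(2)$, in which each inequality involves at most two variables.

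Fukuda and Szedl\'ak showed that the facets of such a polyhedron can be identified in strongly polynomial time, and later that the number of vertices can nevertheless be large. Their examples are products of polygons, which fall short of McMullen's bound by a factor exponential in $d$.

We prove that products of polygons are essentially extremal. For $d\ge 2$ and $k=\lfloor d/2\rfloor$, a polyhedron in $LI(2)$ has at most $2^{d-2k}(n/k+c)^k$ vertices, where $c$ is a large absolute constant. This is tight up to the value of $c$, which cannot be zero. We also determine the maximum, up to a factor $2^{O(d)}$, for every prescribed distribution of the inequalities over the pairs of variables. In particular, if every pair of variables shares a bounded number of inequalities, then there are only $2^{O(d)}$ vertices, whatever the coefficients are. McMullen's theorem gives only $d^{O(d)}$ in this case. Finally we determine the maximum number of faces of each dimension up to a factor $e^{o(d)}$ as $n/d\to\infty$.
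\end{abstract}

\section{Introduction}

The number of vertices is the basic measure of the complexity of a polyhedron. It is the size of the output in vertex enumeration, it limits the number of steps of the simplex method, and it counts the linear pieces of the optimal value as the objective varies.

Let $P=\{x\in\R^d \mid Ax\le b\}$ be given by $n$ inequalities, and let $k=\lfloor d/2\rfloor$. By McMullen's Upper Bound Theorem \cite{McMullen}, the face numbers are maximized by the duals of cyclic polytopes. For fixed $d$ and large $n$ these have about $2^{d-2k}n^k/k!$ vertices.

We consider the family $LI(2)$ of systems in which each inequality involves at most two variables. These are the dual systems of generalized network flow problems. They have strongly polynomial algorithms for feasibility \cite{Megiddo,HN} and for optimization \cite{DKNOV}. Fukuda and Szedl\'ak \cite{FS16} gave such algorithms for finding the dimension and the nonredundant constraints, that is, the facets.

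It is natural to ask whether the polyhedra themselves are simpler than general ones. Fukuda and Szedl\'ak studied this in \cite{FS17}. A product of $k$ polygons, multiplied by a segment if $d$ is odd, is in $LI(2)$ and has about $2^{d-2k}(n/k)^k$ vertices. In the other direction they showed that McMullen's bound can be lowered for $LI(2)$ by a term of order $n^2$, for fixed $d\ge4$. For $d\ge 6$ this does not affect the leading term, so a factor $k^k/k!=e^{k-o(k)}$ remained between the two bounds.

The gap is wider if we take into account which variables appear together. Suppose that every pair of variables shares at most two inequalities. If all of them are difference constraints $x_u-x_v\le\gamma$, there are at most $\binom{2d}{d}$ vertices \cite{GGP,JK}; see \cite{BR} for dual transportation polyhedra. These results depend on the coefficients being $\pm1$. For arbitrary coefficients we know of no earlier bound substantially below McMullen's, which is $d^{d/2}2^{O(d)}$ since $n$ can be of order $d^2$.

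We close both gaps. Our first main result (Theorem \ref{thm_pattern}) is that a polyhedron in $LI(2)$ has at most
\[
2^{14d}\,\max_M\prod_{\{u,v\}\in M}n_{uv}
\]
vertices. Here $n_{uv}$ is the number of inequalities that contain both $x_u$ and $x_v$, and $M$ ranges over all sets of disjoint pairs. For every choice of the numbers $n_{uv}$, a product of polygons and segments attains this up to the factor $2^{14d}$. For bounded $n_{uv}$ the number of vertices is thus simply exponential in $d$, as it is for difference constraints.

Our second main result (Theorem \ref{thm_ubt}) is the bound
\[
2^{d-2k}\,(n/k+c)^k
\]
for all $n$ and all $d\ge2$, with an absolute constant $c$. In other words, no polyhedron in $LI(2)$ has more vertices than a suitable product with $n+O(d)$ facets. Some excess is necessary, because products of polygons are not exactly extremal (Proposition \ref{prop_lower}).

The tight constraints at a vertex split the variables into connected blocks. We show that there are few possibilities for a single block, and that the partition into blocks costs only a constant number of bits per variable. Three known ideas enter. We group the vertices by the degrees of their tight constraints, as in the signatures of Balinski and Russakoff \cite{BR}; see also \cite{Postnikov}. For nondegenerate difference constraints such a group is a single vertex, while in $LI(2)$ it can be large. For a single block we adapt the halving argument that Hrube\v{s} and Yehudayoff \cite{HY} used for shadows of the Birkhoff polytope. To combine the blocks we reveal the variables in random order. This method is due to Radhakrishnan \cite{Radhakrishnan}, and our use of it resembles the bound of Palmer and P\'alv\"olgyi \cite{PP} on the number of stable matchings, which followed \cite{KOW}. Duals of products of polygons are also known to be extremal in a different class, the large flag triangulations of odd-dimensional manifolds \cite{AH}.

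In Section \ref{sec_main} we derive the main results from two counting theorems, which are proved in Sections \ref{sec_count} and \ref{sec_mod}. Section \ref{sec_faces} treats faces of all dimensions (Theorem \ref{thm_faces}), with a weaker error term than for vertices. We have not optimized the constants. They are large, so the bounds improve on McMullen's only for large parameters, and the exact maximum remains open.

\section{Definitions and Preliminaries}
\label{sec_prelim}

Let $A\in\R^{n\times d}$ and $b\in\R^n$. We write $A_ex\le b_e$ for constraint $e$, and we identify the variable $x_u$ with its index $u\in[d]=\{1,\dots,d\}$. Constraint $e$ \emph{contains} $u$ if $A_{eu}\ne0$. The system $Ax\le b$, and its polyhedron $P$, are in $LI(2)$ if every constraint contains one or two variables. The number of $i$-dimensional faces of $P$ is denoted by $f_i$. We put $k=\lfloor d/2\rfloor$ and, for $d\ge2$, $\Delta=n/k$.

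For $u\ne v$ let $n_{uv}$ be the number of constraints that contain both $u$ and $v$. Let
\[
W=\max_M\prod_{\{u,v\}\in M}n_{uv},
\]
where $M$ ranges over all sets of pairwise disjoint pairs of variables. The empty set is allowed, so $W\ge1$.

A \emph{matching} is a set of two-variable constraints no two of which share a variable. Let $m_j$ be the number of matchings of size $j$. Then $m_j=0$ for $j>k$. By a theorem of Zykov \cite{Zykov}, a graph with at most $n$ nodes and no clique of size $k+1$ has at most $\binom kj(n/k)^j$ cliques of size $j$. Applied to the graph that joins disjoint two-variable constraints, this gives
\begin{equation}\label{eq_zykov}
m_j\le\binom kj\Delta^j .
\end{equation}

We call a system in $LI(2)$ \emph{generic} if
\begin{itemize}
\item it is feasible and has an upper and a lower bound constraint for every variable, and
\item any set of constraints that can hold with equality at a common point of $\R^d$ has linearly independent rows.
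\end{itemize}
A generic system defines a simple $d$-polytope. Each of its faces of dimension $d-r$ has exactly $r$ tight constraints.

\begin{observation}\label{obs_generic}
Every feasible system in $LI(2)$ can be replaced by a generic one with the same numbers $n_{uv}$ and at least as many faces of each dimension.
\end{observation}

\begin{proof}
Add bounds $-L\le x_u\le L$, with $L$ so large that every nonempty face meets the interior of the box. No face is lost. Then add $\epsilon^e$ to each $b_e$, for small $\epsilon>0$. A nontrivial linear combination of the new right-hand sides is a nonzero polynomial in $\epsilon$, so the new system is generic. Every basis that is feasible for small $\epsilon$ is feasible for $\epsilon=0$. Hence the new normal fan refines the old one, and no face number decreases.
\end{proof}

The added constraints have one variable, so $W$ and $m_j$ are unchanged, and \eqref{eq_zykov} holds with the original $\Delta$. For the rest of this section let the system be generic.

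For $K\subseteq[d]$, the \emph{subsystem on $K$} consists of the constraints that contain only variables of $K$. It is a generic system in $\R^K$. The restriction of a vector $x$ to $K$ is written $x_K$.

Let $T(x)$ be the set of the $d$ constraints that are tight at a vertex $x$. Join two variables if a constraint of $T(x)$ contains both. The connected components of this graph are the \emph{blocks} of $x$. The matrix of $T(x)$ is nonsingular, so a block $K$ carries exactly $|K|$ tight constraints. Consequently, if $S$ is a union of blocks, then $x_S$ is a vertex of the subsystem on $S$, with the same blocks.

Fix an objective $g\in\R^d$ in general position. At a vertex $x$ write $g=\sum_{e\in T(x)}\lambda_eA_e$, where all multipliers $\lambda_e$ are nonzero. We call $e$ \emph{positive} at $x$ if $\lambda_e>0$. The vertex $x$ is the unique minimizer of $g$ over the face on which its positive constraints are tight. So a vertex is determined by its positive constraints. In the subsystem on $S$ we use the objective $g_S$, which gives $x_S$ the same multipliers.

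A block of $x$ is \emph{loose} if all its tight constraints have two variables and at least one of them is positive. Otherwise it is \emph{pinned}. Blocks of size one are always pinned.

Let $h_r$ be the number of vertices with exactly $r$ positive constraints. This is the $h$-vector of the polytope. It satisfies $f_i=\sum_r\binom{d-r}{i}h_r$ and the Dehn-Sommerville equations $h_r=h_{d-r}$ \cite[Section 8.3]{Ziegler}. For fixed $i$ we therefore have
\begin{equation}\label{eq_fh}
f_i=\sum_{r=0}^d\binom{d-r}{i}h_r=\sum_{r=0}^k\omega_rh_r,
\qquad
\omega_r=\begin{cases}\binom{d-r}{i}+\binom ri & \text{if } r<d/2,\\[2pt] \binom ri&\text{if } r=d/2.\end{cases}
\end{equation}
Pascal's rule shows that $\omega_0\ge\omega_1\ge\dots\ge\omega_k$.

\section{Upper Bounds on the Number of Vertices with two Variables per Inequality}
\label{sec_main}

This section derives the main results from the following two theorems. The first is proved in Section \ref{sec_count}. The second, proved in Section \ref{sec_mod}, is a version in which loose blocks of size two cause no loss. Throughout, $C=2^{51}$ and $c=2C^3$.

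\begin{theorem}\label{thm_blocks}
Let $\X$ be a nonempty set of vertices of a generic system. For $K\subseteq[d]$ and distinct $u,v\in K$, count the constraints that contain $u$ and $v$ and are tight at some $y\in\X$ that has $K$ as a block. Let $\mu(K)$ be the largest such count over the pairs in $K$. Then there is an $x\in\X$ with
\[
|\X|\le 2^{14d}\prod_{K\text{ loose block of }x}\mu(K).
\]
\end{theorem}

\begin{theorem}\label{thm_loose}
In a generic system, the number of vertices with at most $r$ loose blocks is at most $\sum_{j\le r}m_jC^{d-2j}$.
\end{theorem}

In the main results the polyhedron may be unbounded, degenerate or of lower dimension.

\begin{theorem}\label{thm_pattern}
A polyhedron in $LI(2)$ has at most $2^{14d}W$ vertices and at most $2^{15d}W$ nonempty faces. For every choice of the numbers $n_{uv}$ there is a polytope in $LI(2)$ with these numbers and at least $W$ vertices.
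\end{theorem}

\begin{theorem}\label{thm_ubt}
A polyhedron in $LI(2)$ with $n$ constraints and $d\ge2$ variables has at most $2^{d-2k}(n/k+c)^k$ vertices.
\end{theorem}

For comparison, take the product of $k$ polygons with $q$ edges each, and multiply it by a segment if $d$ is odd. This polytope has at most $kq+2$ facets and exactly $2^{d-2k}q^k$ vertices.

\begin{proof}[Proof of Theorem \ref{thm_pattern}]
By Observation \ref{obs_generic} we may assume that the system is generic. Apply Theorem \ref{thm_blocks} to the set of all vertices. Each loose block $K$ of the resulting vertex contains a pair with $\mu(K)\le n_{uv}$. These pairs are disjoint, so the product is at most $W$. Every vertex of a simple polytope lies in $2^d$ faces, which gives the second bound.

For the lower bound let $M$ attain $W$, and start with the unit cube. For $\{u,v\}\in M$ use the $n_{uv}$ constraints to cut the square in the $(x_u,x_v)$-plane down to a polygon with $n_{uv}+4$ vertices. Choose all other constraints to be redundant.
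\end{proof}

For Theorem \ref{thm_ubt} we translate Theorem \ref{thm_loose} into a statement about face numbers.

\begin{observation}\label{obs_h}
In a generic system, for every $i$,
\begin{align}
f_i&\le\sum_{j\le k}\binom{d-j}{i}m_jC^{d-2j},\label{eq_f1}\\
f_i&\le\omega_km_k+\sum_{j<k}\omega_jm_jC^{d-2j}.\label{eq_f2}
\end{align}
\end{observation}

\begin{proof}
A vertex with at most $r$ positive constraints has at most $r$ loose blocks. If it has exactly $r$, then each loose block has one positive constraint and there are no others. The positive constraints then form a matching of size $r$, and they determine the vertex. The remaining vertices have at most $r-1$ loose blocks. By Theorem \ref{thm_loose},
\[
h_0+\dots+h_r\le m_r+\sum_{j<r}m_jC^{d-2j}\qquad\text{for all } r.
\]
In both sums in \eqref{eq_fh} the coefficients are nonnegative and nonincreasing in $r$. The two claims follow by partial summation.
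\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_ubt}]
Assume again that the system is generic. For $i=0$ we have $\omega_k=2^{d-2k}$, and $\omega_j=2$ for $j<k$. If $a=k-j\ge1$, then $d-2j\le3a$. So \eqref{eq_f2} and \eqref{eq_zykov} give
\[
f_0\le 2^{d-2k}\sum_{a=0}^k\binom ka\Delta^{k-a}(2C^3)^a=2^{d-2k}(\Delta+c)^k. \qedhere
\]
\end{proof}

The additive constant cannot be dropped, however large $n/d$ is.

\begin{proposition}\label{prop_lower}
Let $d$ be a multiple of $4$, let $q\ge8$, and let $n=(2q+1)d/4$. Some polytope in $LI(2)$ with $n$ constraints has at least $(n/k+1/4)^k$ vertices.
\end{proposition}

\begin{proof}
Let $Q$ be a $q$-gon in which one vertex $p$ has first coordinate $1$ and all others have first coordinate in $[0,1/4]$. Cut $Q\times Q$ with $x_1+x_3\le3/4$. This removes exactly the vertices that have $p$ as a factor, and $(q-1)^2$ vertices survive. There are $4(q-1)$ edges between removed and surviving vertices, and each yields a new vertex. We obtain a polytope with $2q+1$ constraints and $(q+1)^2-4\ge(q+3/4)^2$ vertices. Now take the product of $d/4$ copies, and note that $n/k=q+1/2$.
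\end{proof}

\section{Counting the Vertices Block by Block}
\label{sec_count}

We now prove Theorem \ref{thm_blocks}. Section \ref{sec_ingredients} divides the vertices into few classes. Section \ref{sec_single} counts the members of a class that have a single block, and Section \ref{sec_general} treats the general case. All systems in this section are generic.

\subsection{The Ingredients}
\label{sec_ingredients}

The \emph{signature} of a set of constraints records, for each variable, how many of the constraints contain it with a positive coefficient and how many with a negative one. The signature of a vertex $x$ is that of $T(x)$. It consists of $2d$ nonnegative integers with sum at most $2d$. So the vertices have at most $\binom{4d}{2d}\le16^d$ different signatures.

\begin{lemma}\label{lemma_sign}
Let $x$ be a vertex.
\begin{enumerate}
\item Let $y$ be a vertex with the same signature, and let $e\in T(x)$. Then either all the terms $A_{ev}(y_v-x_v)$ vanish, or one is positive and one is negative.
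\item Let $K$ be a block of $x$ and $u\in K$. There is a $\sigma\in\{-1,1\}^K$ such that every vertex $y$ with the same signature as $x$ satisfies
\[
\sign(y_v-x_v)=\sigma_v\,\sign(y_u-x_u)\qquad\text{for all } v\in K.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $s(e)=\sum_v\sign\big(A_{ev}(y_v-x_v)\big)$. If $e\in T(x)$, then $A_e(y-x)\le0$. As there are at most two nonzero terms, this implies $s(e)\le0$. In the same way $s(e)\ge0$ for $e\in T(y)$. The sum of $s$ over a set of constraints depends only on the signature of the set. So the sums over $T(x)$ and $T(y)$ are equal, and $s$ vanishes on both sets. This is the first claim.

If $e\in T(x)$ contains $v$ and $w$, the first claim says that
\[
\sign(y_w-x_w)=-\sign(A_{ev}A_{ew})\,\sign(y_v-x_v).
\]
Applying this along a spanning tree of $K$ gives the second claim.
\end{proof}

Thus, when we pass from $x$ to a vertex with the same signature, a block of $x$ either stays where it is or moves in all of its coordinates. In the second case there are only two possible sign patterns, and they are opposite.

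\subsection{The Case of a Single Block}
\label{sec_single}

\begin{lemma}\label{lemma_single}
Consider a generic system in $\ell\ge2$ variables and a set of vertices that have the same signature and a single block each. Suppose that for every pair of variables, at most $\mu$ constraints contain the pair and are tight at a vertex of the set. Then the set has at most $16^{\ell-1}\mu$ elements.
\end{lemma}

\begin{proof}
If the set is nonempty then $\mu\ge1$, so we may assume that it has two distinct members $x$ and $y$. By Lemma \ref{lemma_sign} they differ in every coordinate. After changing the signs of some variables we have $x<y$ componentwise. Then the vector $\sigma$ of $x$ consists of ones. So every other member is strictly above or strictly below $x$, and its vector $\sigma$ consists of ones too. Hence the set is a chain that increases strictly in every coordinate.

By the first part of Lemma \ref{lemma_sign}, every constraint $e$ that is tight at a member has one positive and one negative coefficient. We write it as $x_v\le\varphi_e(x_u)$ with an increasing affine function $\varphi_e$, and we call $u$ its \emph{tail} and $v$ its \emph{head}. The signature of a set of such constraints is the multiset of its tails together with the multiset of its heads.

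An \emph{$m$-sequence} consists of members $x^1<x^2<\cdots$ of the chain and sets $F^t\subseteq T(x^t)$ of size $m$, all with the same signature. We claim that in an $m$-sequence a set never returns once it has been left.

Suppose that $F^s=F^{s'}=F$ and $F^t=F'\ne F$, where $s<t<s'$. The sets $F\setminus F'$ and $F'\setminus F$ are nonempty and have the same signature. Choose a head-preserving bijection from the first to the second, and a tail-preserving bijection back. A cycle of their composition gives distinct constraints
\[
e_1,\dots,e_q\in F\setminus F',\qquad e_1',\dots,e_q'\in F'\setminus F,
\]
such that $e_j$ and $e_j'$ have the same head, and $e_j'$ and $e_{j+1}$ have the same tail $u_{j+1}$. Indices are taken modulo $q$. Put $\psi_j=\varphi_{e_j'}^{-1}\circ\varphi_{e_j}$ and $\psi=\psi_q\circ\dots\circ\psi_1$.

At a feasible point $z$ where $F$ is tight we have $\varphi_{e_j}(z_{u_j})\le\varphi_{e_j'}(z_{u_{j+1}})$, that is, $\psi_j(z_{u_j})\le z_{u_{j+1}}$. Therefore $\psi(z_{u_1})\le z_{u_1}$, and equality holds only if all the $e_j'$ are tight as well. Where $F'$ is tight the inequalities are reversed. So the affine function $\psi(\xi)-\xi$ is nonpositive at $x^s_{u_1}$ and $x^{s'}_{u_1}$, and nonnegative at the point $x^t_{u_1}$ strictly between them. It must vanish identically. Hence all $2q$ constraints are tight at both $x^s$ and $x^{s'}$. By genericity their rows are independent. They contain at most $2q$ variables, so they determine the values of these variables. This contradicts $x^s<x^{s'}$ and proves the claim.

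Let $L(m)$ be the largest number of distinct sets in an $m$-sequence. Then $L(1)\le\mu$. For $m\ge2$ take an $m$-sequence and delete terms until each of its sets occurs once. Split every $F^t$ into parts $F_1^t$ and $F_2^t$ of sizes $\lfloor m/2\rfloor$ and $\lceil m/2\rceil$, and group the terms by the signature of $F_1^t$. This signature is obtained by selecting $\lfloor m/2\rfloor$ of the $m$ tails and as many of the $m$ heads. So there are at most $\binom{m}{\lfloor m/2\rfloor}^2$ groups.

Within a group the first parts form an $\lfloor m/2\rfloor$-sequence. By the claim they change fewer than $L(\lfloor m/2\rfloor)$ times. The second parts also have a common signature, and change fewer than $L(\lceil m/2\rceil)$ times. From each term of the group to the next, at least one part changes. Therefore
\[
L(m)\le\binom{m}{\lfloor m/2\rfloor}^2\Big(L(\lfloor m/2\rfloor)+L(\lceil m/2\rceil)\Big).
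\]
The binomial coefficient is at most $2^{m-1}$ for even $m$, and at most $\frac34\cdot2^{m-1}$ for odd $m\ge3$. Induction gives $L(m)\le16^{m-1}\mu$. Finally, the sets $T(x)$ of all members of the chain are distinct and form an $\ell$-sequence.
\end{proof}

\subsection{The General Case}
\label{sec_general}

The variables have $d^{\Theta(d)}$ partitions, so we cannot afford to sum Lemma \ref{lemma_single} over all of them. Instead we describe a vertex one block at a time. The values revealed so far will confine the next block to a set that is, on average, not much larger than the block itself.

\begin{proof}[Proof of Theorem \ref{thm_blocks}]
Choose $\Y\subseteq\X$ with $|\Y|\ge16^{-d}|\X|$ such that all its members have the same signature. For $y\in\Y$ let $K_u(y)$ be the block of $y$ that contains $u$. A \emph{piece on $K$} is a vector $y_K$, where $y\in\Y$ has $K$ as a block. It is loose or pinned according to that block.

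The pieces on $K$ are vertices of the subsystem on $K$, with a common signature and a single block. By Lemma \ref{lemma_single}, for $|K|\ge2$ there are at most $16^{|K|-1}\mu(K)$ of them. Moreover, at most one piece on $K$ is pinned. Indeed, a piece with a tight one-variable constraint is the only piece on $K$, by Lemma \ref{lemma_sign}. A piece without positive constraints is the unique minimizer of $g_K$ in the subsystem.

\paragraph{The Experiment.}
Fix an order $\pi$ of the variables. The following random experiment assigns values to a growing set $R$ of variables, starting with $R=\emptyset$. While $R\ne[d]$, do the following.
\begin{enumerate}
\item Let $u$ be the first variable outside $R$. Let $\Y'$ consist of the members of $\Y$ that agree with the values assigned to $R$, and put $D=\bigcup_{y\in\Y'}K_u(y)$.
\item Choose $\ell\ge1$ with probability $2^{-\ell}$, and then a uniformly random $\ell$-subset $K$ of $D$.
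\item With probability $1/2$ take the pinned piece on $K$. Otherwise take a uniformly random loose piece on $K$. Assign its values and add $K$ to $R$.
\end{enumerate}
The experiment stops without output if a choice is impossible, if $u\notin K$, or if $K$ meets $R$.

For $x\in\Y$, the \emph{run of $x$} is the run that always chooses $K=K_u(x)$ and the piece $x_K$. Let $p_\pi(x)$ be its probability, and let $D_K$ be the set $D$ at the moment when the block $K$ is chosen. Since $\binom{|D|}{\ell}\le(\mathrm{e}|D|/\ell)^\ell$,
\begin{equation}\label{eq_run}
\frac1{p_\pi(x)}\le\prod_{K}\left(32\,\mathrm{e}\,\frac{|D_K|}{|K|}\right)^{|K|}\prod_{K\text{ loose}}\mu(K),
\end{equation}
where $K$ ranges over the blocks of $x$.

Different vertices have different runs, so $\sum_{x\in\Y}p_\pi(x)\le1$. Now let $\pi$ be uniformly random. Some $x\in\Y$ has $\mathbb{E}\,p_\pi(x)\le1/|\Y|$. We fix this $x$. By Jensen's inequality,
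\begin{equation}\label{eq_jensen}
\ln|\Y|\le\mathbb{E}\ln\frac1{p_\pi(x)}.
\end{equation}

\paragraph{The Size of $D_K$.}
For a variable $u$ and $\delta\ge0$ define
\[
D_u^+(\delta)=\bigcup\big\{K_u(z) \mid z\in\Y,\ x_u\le z_u\le x_u+\delta\big\}.
\]
Define $D_u^-(\delta)$ in the same way with $x_u-\delta\le z_u\le x_u$. These sets contain $u$, grow with $\delta$, and do not depend on $\pi$.

Consider the moment when the run of $x$ chooses $K$, with the current $u$, $R$ and $\Y'$. Let $y\in\Y'$ have the largest value of $y_u$. We claim that $D^+=D_u^+(y_u-x_u)$ is disjoint from $R$. Let $z\in\Y$ satisfy $x_u\le z_u\le y_u$. Apply Lemma \ref{lemma_sign} to the vertex $z$ and its block $K_u(z)$.
\begin{itemize}
\item If $z_u=x_u$, then $x$ and $z$ agree on $K_u(z)$. The constraints that connect this block are then tight at $x$. So $K_u(z)\subseteq K$, and $K$ is disjoint from $R$.
\item If $z_u>x_u$, then every $v\in K_u(z)$ satisfies $\sigma_vx_v<\sigma_vz_v\le\sigma_vy_v$. As $x$ and $y$ agree on $R$, we get $v\notin R$.
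\end{itemize}
This proves the claim. The member of $\Y'$ with the smallest $u$-coordinate similarly gives a set $D^-$ disjoint from $R$, and $D_K\subseteq D^+\cup D^-$. All variables that precede $u$ are in $R$. Hence $u$ is the first variable of both $D^+$ and $D^-$.

Suppose that $|D_K|\ge t|K|$. Then one of $D^+$ and $D^-$ has at least $t|K|/2$ elements. So for some $u\in K$ and some sign, $u$ is the first variable of the smallest set $D_u^\pm(\delta)$ with at least $t|K|/2$ elements. For a given $u$ and sign this set is fixed, and the event has probability at most $2/(t|K|)$. There are $2|K|$ choices, and therefore
\[
\Pr\big[\,|D_K|\ge t|K|\,\big]\le\frac4t,
\qquad
\mathbb{E}\ln\frac{|D_K|}{|K|}\le\int_0^\infty\min\{1,4\mathrm{e}^{-s}\}\,ds=\ln(4\mathrm{e}).
\]
With \eqref{eq_run} and \eqref{eq_jensen} we obtain $|\Y|\le(128\,\mathrm{e}^2)^d\prod_{K\text{ loose}}\mu(K)$. The theorem follows because $16\cdot128\,\mathrm{e}^2<2^{14}$.
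\end{proof}

\section{Modification of the Count}
\label{sec_mod}

Theorem \ref{thm_blocks} loses a constant factor for every variable. To prove Theorem \ref{thm_loose} we apply it only outside the loose blocks of size two. We then have to specify which variables lie outside, and doing this directly would be too expensive. We avoid it by replacing the larger loose blocks with polygon vertices that can afterwards be told apart from the true blocks of size two.

Let $Q_{uv}\subseteq\R^2$ be the polygon, possibly unbounded, that is defined by the $n_{uv}$ constraints containing both $u$ and $v$. We call its vertices the \emph{corners} on $\{u,v\}$. There are at most $n_{uv}$ of them. A \emph{configuration} is a set of corners on pairwise disjoint pairs. The number of configurations with $j$ corners is at most $m_j$. We write $Z(\gamma)$ for the set of variables that a configuration $\gamma$ leaves uncovered.

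A \emph{literal} of a variable $w$ is one of the functions $x_w$ and $-x_w$. Let $\tau$ be a literal of $w$, and let $p$ be a corner on a pair that avoids $w$. Substitute the values of $p$ in all constraints that contain $w$ and a variable of the pair. Let $\beta_\tau(p)$ be the smallest upper bound on $\tau$ that results, or $\infty$ if there is none. Given a configuration $\alpha$ that does not cover $w$, we say that $p$ \emph{presses on $\tau$} if
\[
\beta_\tau(p)<\min_{p'\in\alpha}\beta_\tau(p'),
\]
where the empty minimum is $\infty$. A configuration $\gamma\supseteq\alpha$ is a \emph{visible extension} of $\alpha$ if $|\gamma\setminus\alpha|\le|Z(\gamma)|$ and every corner of $\gamma\setminus\alpha$ presses on a literal of a variable in $Z(\gamma)$.

We need two lemmas.

\begin{lemma}\label{lemma_decode}
A configuration $\gamma$ is a visible extension of at most $8^{|Z(\gamma)|}$ configurations.
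\end{lemma}

\begin{proof}
Put $z=|Z(\gamma)|$. For each of the $2z$ literals $\tau$ of uncovered variables, sort $\gamma$ by increasing $\beta_\tau$, breaking ties in a fixed way. These orders depend only on $\gamma$.

Let $\gamma$ be a visible extension of $\alpha$. The corners of $\gamma$ that press on $\tau$ form an initial segment of the order for $\tau$, and none of them is in $\alpha$. The union of these segments is $\gamma\setminus\alpha$. Go through the literals in a fixed order. For each one, delete the corners of its segment that are still present, and record their number. The deleted corners are the first remaining ones in the order for $\tau$, so the record determines $\alpha$. The record consists of $2z$ nonnegative integers with sum at most $z$. There are $\binom{3z}{z}\le8^z$ such records.
\end{proof}

If $\{u,v\}$ is a loose block of a vertex $x$, then $(x_u,x_v)$ is a corner. Let $\alpha(x)$ be the configuration formed by all loose blocks of size two.

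\begin{lemma}\label{lemma_extend}
Let $\alpha$ be a configuration in a generic system, and let $\X_\alpha$ be the set of vertices $x$ with $\alpha(x)=\alpha$ and at most $r$ loose blocks. There is a set $\B_\alpha$ of visible extensions of $\alpha$, each with at most $r$ corners, such that
\[
|\X_\alpha|\le\sum_{\gamma\in\B_\alpha}2^{48|Z(\gamma)|}.
\]
\end{lemma}

\begin{proof}
Assume that $\X_\alpha\ne\emptyset$, and put $S=Z(\alpha)$. If $S$ is empty, then $|\X_\alpha|=1$ and we take $\B_\alpha=\{\alpha\}$. Otherwise the restrictions of the members of $\X_\alpha$ to $S$ are distinct vertices of the subsystem on $S$. Theorem \ref{thm_blocks} gives disjoint sets $K_1,\dots,K_t\subseteq S$, the loose blocks of one such restriction, with
\begin{equation}\label{eq_alpha}
|\X_\alpha|\le2^{14|S|}\,\mu(K_1)\cdots\mu(K_t).
\end{equation}
Each of them has at least three elements, and $|\alpha|+t\le r$.

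Let $K$ be one of these sets, and let $\{u,v\}\subseteq K$ be a pair that attains $\mu(K)$. Let $e$ be one of the $\mu(K)$ constraints counted for this pair. It is tight at some $y\in\X_\alpha$ that has $K$ as a block. Since the block is connected and $|K|\ge3$, some $e'\in T(y)$ contains a variable $w\in K\setminus\{u,v\}$ and one of $u$ and $v$, say $v$. Let $\tau$ be the literal $\sign(A_{e'w})\,x_w$.

Starting from $(y_u,y_v)$, move along the boundary line of $e$ in the direction in which $A_{e'v}x_v$ increases, as far as possible within $Q_{uv}$. A polygon has at most two unbounded edges, and by genericity different constraints have different boundary lines. So for all but at most two constraints $e$ we stop at a corner $p$, possibly without having moved. Then $A_{e'v}p_v\ge A_{e'v}y_v$. As $e'$ is tight at $y$, this gives $\beta_\tau(p)\le\tau(y)$.

On the other hand, $y$ agrees with every $p'\in\alpha$, and no constraint between different blocks is tight at $y$. Thus $\tau(y)<\beta_\tau(p')$ for all $p'\in\alpha$. It follows that $p$ presses on $\tau$.

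Among the literals of the variables in $K\setminus\{u,v\}$, choose one on which the largest number of corners of $Q_{uv}$ press. Let $\Gamma_K$ be the set of these corners. There are at most $2|K|$ literals to choose from, and every corner lies on the boundary lines of exactly two constraints of $Q_{uv}$. Hence
\[
\mu(K)\le2+4|K|\,|\Gamma_K|\le4^{|K|}\max\{1,|\Gamma_K|\}.
\]

Let $\B_\alpha$ consist of all configurations obtained from $\alpha$ by adding one corner from each nonempty set among $\Gamma_{K_1},\dots,\Gamma_{K_t}$. By \eqref{eq_alpha} we have $|\X_\alpha|\le2^{16|S|}|\B_\alpha|$. Let $\gamma\in\B_\alpha$. Each added corner presses on a literal of a third variable of its own set $K$. These variables are distinct and lie in $Z(\gamma)$. So $\gamma$ is a visible extension of $\alpha$ with at most $r$ corners, and
\[
|S|=2|\gamma\setminus\alpha|+|Z(\gamma)|\le3|Z(\gamma)|. \qedhere
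\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_loose}]
Sum the bound of Lemma \ref{lemma_extend} over all $\alpha$. A configuration $\gamma$ with $j\le r$ corners has $|Z(\gamma)|=d-2j$. By Lemma \ref{lemma_decode} it belongs to at most $8^{d-2j}$ sets $\B_\alpha$, so it contributes at most $2^{51(d-2j)}=C^{d-2j}$. There are at most $m_j$ such configurations.
\end{proof}

\section{The Case of Higher-Dimensional Faces}
\label{sec_faces}

Products of polygons are also asymptotically extremal for the other face numbers. For $0\le i<d$ define
\[
\Phi_i(q)=\begin{cases}\omega_k\,q^k&\text{if } i\le d-k,\\[2pt] \binom{k}{d-i}\,q^{d-i}&\text{if } i>d-k.\end{cases}
\]
Here $\omega_k$ is as in \eqref{eq_fh}. It equals $\binom ki$ for even $d$, and $\binom{k+1}{i}+\binom ki$ for odd $d$. The product of $k$ polygons with $q$ edges each, multiplied by a segment if $d$ is odd, satisfies
\[
\sum_if_it^i=(2+t)^{d-2k}(q+qt+t^2)^k.
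\]
So it has at least $\Phi_i(q)$ faces of dimension $i$. With $n\ge3k+2$ constraints we can take $q=\lfloor(n-2)/k\rfloor\ge\Delta-3$.

\begin{theorem}\label{thm_faces}
A polyhedron in $LI(2)$ with $n\ge1$ constraints and $d\ge2$ variables satisfies, for $0\le i<d$,
\[
f_i\le\Phi_i(\Delta)\sum_{a\ge0}\binom{2d}{a}^4\Big(\frac c\Delta\Big)^a\le\Phi_i(\Delta)\Big(1+(c/\Delta)^{1/4}\Big)^{8d}.
\]
\end{theorem}

Hence the maximum of $f_i$ over $LI(2)$ is $(1+O(1/n))\,\Phi_i(n/k)$ for fixed $d$. As $n/d\to\infty$ it is $\mathrm{e}^{o(d)}\,\Phi_i(n/k)$, uniformly in $d$ and $i$.

\begin{proof}
The second inequality holds because a sum of fourth powers of nonnegative numbers is at most the fourth power of their sum. For the first we may assume that the system is generic.

Let $i\le d-k$. For $j=k-a$ with $a\ge1$ we have
\[
\omega_j\le2\binom{d-k+a}{i}\le2\binom{d-k+a}{a}\binom{d-k}{i}\le2\binom da\omega_k.
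\]
By \eqref{eq_f2} and \eqref{eq_zykov}, $f_i\le\omega_k\Delta^k\sum_a\binom da\binom ka(2C^3/\Delta)^a$, which suffices.

Now let $i>d-k$, and put $r=d-i$. A face of dimension $i$ is determined by its $r$ tight constraints. Let $U$ be the set of variables they contain, so that $r\le|U|\le2r$. The same constraints are the tight constraints of a face of dimension $|U|-r$ in the subsystem on $U$. By \eqref{eq_f1}, the number of such faces is at most
\[
\sum_{j\le|U|/2}\binom{|U|-j}{r-j}\,m_j(U)\,C^{|U|-2j},
\]
where $m_j(U)$ counts the matchings of size $j$ within $U$.

We sum this over $U$ and write $j=r-a$. A set $U$ that contains a given matching of size $j$ has at most $2a$ further variables. Since $2a\le d$, the number of such sets is at most
\[
\sum_{s\le2a}\binom ds\le\binom{2d}{2a}\le\binom{2d}{a}^2.
\]
By \eqref{eq_zykov} we also have $m_{r-a}\le\binom{k}{r-a}\Delta^{r-a}\le\binom kr\binom ra\Delta^{r-a}$. Therefore
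\[
f_i\le\sum_{a=0}^r m_{r-a}\binom da\binom{2d}{a}^2C^{2a}\le\binom kr\Delta^r\sum_{a=0}^r\binom{2d}{a}^4\Big(\frac{C^2}{\Delta}\Big)^a. \qedhere
\]
\end{proof}

We end with two consequences of Theorem \ref{thm_pattern} for optimization.

\begin{corollary}\label{cor_flow}
Let $Ax\le b$ be a feasible system in $LI(2)$ with $n_{uv}\le\mu$ for all pairs, where $\mu\ge1$.
\begin{enumerate}
\item Started at a feasible basis, the simplex method with lexicographic perturbation stops after at most $2^{14d}\mu^{d/2}$ pivots, under any rule that chooses improving pivots.
\item Where it is finite, the function $g\mapsto\min\{b^Ty\mid A^Ty=g,\ y\ge0\}$ is the maximum of at most $2^{15d}\mu^{d/2}$ linear functions.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $W\le\mu^{d/2}$. The simplex method visits distinct vertices of the perturbed system, which has the same matrix. By duality the function in the second statement is $\max\{g^Tx\mid Ax\le b\}$. Where it is finite, it is the maximum of $g^Tx$ over one point $x$ from each nonempty face. Both claims now follow from Theorem \ref{thm_pattern}.
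\end{proof}

For constant $\mu\ge2$ the first bound has the right form, since the Klee-Minty cube \cite{KM} is in $LI(2)$ with $n_{uv}\le2$. The second statement covers uncapacitated minimum cost generalized flow on a digraph with $d$ nodes and no parallel arcs. For arbitrary gains and costs, the optimal cost has only $2^{O(d)}$ linear pieces as a function of the demands.

\end{document}
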